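\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\LL{\mathcal L}\def\FF{\mathcal F}\def\DD{\mathcal D}
\def\UU{\mathcal U}\def\HH{\mathbb H}\def\la{\lambda}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Hierarchical Cyclic Pursuit: Asymptotically Optimal Consensus Rate and Velocity Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far cyclic pursuit of $N$ agents can be improved by adding arcs directed against the pursuit. For every unweighted ring digraph, we determine the consensus rate, and the critical gain of double integrators with relative feedback, up to absolute constant factors. Replication of any fixed macro-vertex gives a rate of order $N^{-2}$ and a gain of order $N^2$. We show that the largest rate over all rings with unit forward weights and reverse weights in $[0,1]$ is $(\kappa_*+o(1))/N$, where numerically $\kappa_*\approx1.48$. One bi-directional segment of about $2.8\sqrt N$ links attains it. For unweighted rings with $M\le N-4$ reverse arcs, the least critical gain has order $N-M+N^3/(N+M^4)$. If $M/\sqrt N\to\infty$, it is asymptotic to $(8(N-M)-9)/(4\pi^2)$.
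\end{abstract}

\section{Introduction}

In cyclic pursuit, each of $N$ agents observes only its predecessor on a ring. The scheme is economical, but it scales badly. First-order agents approach consensus at a rate of order $N^{-2}$. Double integrators that use relative positions and velocities need a gain parameter exceeding $\frac12\cot^2(\pi/N)$ \cite{Jun}, so every fixed controller fails on a large ring. This is an instance of the scale fragility described in \cite{TBS}.

A natural remedy is to let some agents observe their successors as well. Agaev and Chebotarev \cite{AC} computed the characteristic polynomials of the resulting \emph{ring digraphs} and decided which of them have real Laplacian spectra. Agents with absolute velocity damping on an alternating ring were studied in \cite{PC}. Parsegov, Chebotarev, Shcherbakov, and Ib\'a\~nez \cite{PCSI} placed the spectra of all replications of a fixed macro-vertex on one algebraic curve. They also treated rings whose reverse arcs share one weight $c\in[0,1]$. For relative velocity feedback, their conclusion is negative: none of the families examined in \cite[Corollary~3]{PCSI} guarantees consensus for all $N$. This leaves open how much can be gained from reverse arcs when their placement is free.

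Known ways of accelerating consensus on a cycle use long links \cite{SBF,GH,Edge}. On open lattices, asymmetric weights also help \cite{HB}. On the other hand, a nearest-neighbor Markov chain on a cycle with uniform stationary distribution needs at least order $N^2$ steps to mix \cite{Ger}. We add no long links, but we allow the consensus value to be a weighted average of the initial states.

We obtain three results.
\begin{itemize}
\item For every unweighted ring digraph, the rate and the critical gain are given, up to absolute constant factors, by formulas in the lengths of its bi-directional segments (Theorem~\ref{th:all}). This is a quantitative form of the real-spectrum criterion of \cite{AC}.
\item With unit forward weights and arbitrary reverse weights in $[0,1]$, the best rate is $(\kappa_*+o(1))/N$ (Theorem~\ref{th:rate}). It is attained by an unweighted ring with one bi-directional segment. Both the directed and the undirected cycle are slower by a factor of order $N$.
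\item For unweighted rings with $M\le N-4$ reverse arcs, we find the asymptotics of the least critical gain (Theorem~\ref{th:gain}). The constant is explicit unless $M$ has order $\sqrt N$, in which case it is given by a variational formula.
\end{itemize}
To our knowledge, no such bounds were known for general ring digraphs.

Section~\ref{s:pre} collects the definitions and states the problem. Section~\ref{s:spec} analyzes the eigenvalues near the origin. Section~\ref{s:opt} solves the two design problems and gives examples.

We write $j=\sqrt{-1}$ and $\HH=\{\im z>0\}$. The real and imaginary parts of the current point $\la$ or $z$ are $x$ and $y$. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that $A/B$ lies between positive absolute constants.

\section{Preliminaries and Problem Statement}\label{s:pre}

\begin{definition}
A \emph{weighted ring} on $N\ge3$ nodes has the Laplacian matrix $\LL$ given by
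\[
(\LL\xi)_i=(\xi_i-\xi_{i-1})+c_i(\xi_i-\xi_{i+1}),\qquad c_i\in[0,1],
\]
with indices modulo $N$. It is a \emph{ring digraph} if all $c_i\in\{0,1\}$ and at least one $c_i$ is zero.
\end{definition}

A ring digraph has $M=\sum c_i$ reverse arcs and $K=N-M$ one-way links. Removing the one-way links leaves $K$ bi-directional paths, called \emph{blocks}. They have $n_1\ge\dots\ge n_K\ge1$ nodes, and we put $n_k=0$ for $k>K$. The placement is \emph{contiguous} if $n_1=M+1$.

Zero is a simple eigenvalue of $\LL$, and the others have positive real parts. For $\la=x+jy$ with $x>0$, let
\[
G(\la)=\frac{y^2}{x|\la|^2}\le\frac1x .
\]
The \emph{rate} and the \emph{critical gain} of a ring are
\begin{equation}\label{e:ag}
\alpha=\min\re\la,\qquad g=\max G(\la),
\end{equation}
where $\la$ runs over the nonzero eigenvalues. Thus $\alpha$ is the exponent of convergence of $\dot\xi=-\LL\xi$ to consensus. The role of $g$ is as follows.

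\begin{lemma}[{\cite[Theorem~1]{YCC}}]
For $r,\gamma>0$, the system
\begin{equation}\label{e:sys}
\ddot\xi=-r\LL\xi-\gamma r\LL\dot\xi
\end{equation}
reaches consensus if and only if $r\gamma^2>g$.
\end{lemma}

Put $\la=2-2\cos\theta$ and
\begin{equation}\label{e:Fn}
F_n(\la)=\frac{\cos((n+\frac12)\theta)}{\cos(\theta/2)}=\sum_{i=0}^n\binom{n+i}{2i}(-\la)^i .
\end{equation}
This is $(-1)^nZ_n(\la)$ in the notation of \cite{AC,PCSI}. Its zeros are $4\sin^2\frac{(2i-1)\pi}{4n+2}$, $1\le i\le n$.

\begin{lemma}[{\cite[Theorems~1--4]{AC}}]\label{l:AC}
For a ring digraph, $\det(\LL-\la I)=F(\la)-1$, where $F=\prod_kF_{n_k}$. The spectrum is real if and only if either $K=1$, or $K=2$ and $n_1-n_2\le1$.
\end{lemma}

Write $F(\la)=\prod_{i=1}^N(1-t_i\la)$ with $t_1\ge\dots\ge t_N>0$. By \eqref{e:Fn},
\begin{align*}
S&:=\sum t_i=\tfrac12\sum n_k(n_k+1)\ge N,\\
Q&:=\sum t_i^2=\tfrac16\sum n_k(n_k+1)(n_k^2+n_k+1).
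\end{align*}
Let $T_p=\frac12\sum_{k>p}n_k(n_k+1)$ and $d=n_1-n_2$. Define $E=\min\{E_1,E_2\}$, where
\begin{align*}
E_1&=S-\tfrac12(n_1+\tfrac12)^2=T_1-\tfrac18,\\
E_2&=2S-\tfrac12(n_1+n_2+1)^2=2T_2+\tfrac12(d^2-1).
\end{align*}
By Lemma~\ref{l:AC}, $g=0$ exactly when $E\le0$. Otherwise $E_1\ge7/8$ and $E_2\ge3/2$.

Our goals are:
\begin{itemize}
\item to estimate $\alpha$ and $g$ for every ring digraph;
\item to maximize $\alpha$ over weighted rings, and to minimize $g$ over ring digraphs with given $N$ and $M$.
\end{itemize}

\section{Laplacian Spectra of Large Rings}\label{s:spec}

\subsection{Scaling Limits}

\begin{definition}
A sequence of ring digraphs is \emph{convergent} if $N\to\infty$ and $n_k/\sqrt S\to a_k$ for every $k$. It is \emph{diffuse} if $a_1=0$. It is \emph{resonant} if $(a_k)$ is $(\sqrt2,0,0,\dots)$ or $(1,1,0,\dots)$. Otherwise it is \emph{generic}.
\end{definition}

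Every sequence with $N\to\infty$ has a convergent subsequence, and $\sum a_k^2\le2$. Along a convergent sequence, $t_1/S\to4a_1^2/\pi^2$. Also,
\[
E/S\to\min\{1-\tfrac12a_1^2,\ 2-\tfrac12(a_1+a_2)^2\},
\]
and this limit vanishes exactly in the resonant case.

\begin{lemma}\label{l:lim}
The following limits are locally uniform in $z$.

1. Consider polynomials $F=\prod(1-t_i\la)$ with $t_1\ge t_2\ge\dots\ge0$ and $S=\sum t_i>0$. If $t_i/S\to p_i$ for every $i$, then
\[
F(z/S)\to e^{-\beta z}\prod(1-p_iz),\qquad\beta=1-\sum p_i .
\]

2. Along a convergent sequence of ring digraphs,
\begin{equation}\label{e:f}
F(z/S)\to f(z)=e^{-\beta z}\prod_k\cos(a_k\sqrt z),
\end{equation}
where $\beta=1-\frac12\sum a_k^2\ge\limsup N/S$.
\end{lemma}

\begin{proof}
Split off the first $J$ factors in part~1, or the first $J$ blocks in part~2. These converge, by \eqref{e:Fn} in the latter case. Each remaining $t_i$ is at most $S/J$. For $J\ge2|z|$, the logarithm of the remaining product is therefore $-z\sum't_i/S+O(|z|^2/J)$, where $\sum'$ runs over the remaining factors. Pass to the limit along the sequence, and then let $J\to\infty$. The bound on $\beta$ follows from $T_J\ge N-J\sqrt{2S}$.
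\end{proof}

We will need a lower bound for a single factor. If $x\ge0$, $y\ne0$, $\sigma=|y|/|\la|$, and $t>0$, then
\begin{equation}\label{e:fac}
|1-t\la|\ge(\sigma/e)^{2tx}.
\end{equation}
Indeed, for $tx\le1/2$ the left side is at least $1-tx\ge e^{-2tx}$. For $tx>1/2$ it is at least $\sigma\ge\sigma^{2tx}$.

\subsection{The Rate and the Gain of a Ring Digraph}

We treat the three kinds of sequences in turn.

\begin{lemma}\label{l:dif}
Along a diffuse sequence, $\alpha\sim2\pi^2Q/S^3$ and $g\sim1/\alpha$. In particular, $S\alpha\to0$ and $g/S\to\infty$.
\end{lemma}

\begin{proof}
Here $f=e^{-z}$. By Hurwitz's theorem, for large $N$ the disc $|S\la|<3\pi$ contains exactly three eigenvalues: $0$, $\la_1=x_1+jy_1$, and $\bar\la_1$, with $S\la_1\to2\pi j$. Since $t_1|\la_1|\to0$, expanding $\log|F(\la_1)|=0$ gives
\[
Sx_1+\tfrac12Q(x_1^2-y_1^2)+O(Qt_1|\la_1|^3)=0 .
\]
Hence $x_1\sim2\pi^2Q/S^3$.

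If $0\le x\le x_1$ and $|y|>y_1$, then $|1-t_i\la|>|1-t_i\la_1|$ for all $i$, so $\la$ is not an eigenvalue. Thus every eigenvalue with $x\le x_1$ lies in the above disc, and $\alpha=x_1$. Finally, $G(\la_1)\le g\le1/\alpha$ and $G(\la_1)\sim1/x_1$. The last assertion follows from $Q/S^2\le t_1/S\to0$.
\end{proof}

For an entire function $f$, define $\alpha(f)$ and $g(f)$ as in \eqref{e:ag}, taking the infimum and the supremum over the nonzero roots of $f=1$.

\begin{lemma}\label{l:gen}
Along a convergent sequence with $a_1>0$,
\[
S\alpha\to\alpha(f)\in(0,\infty),\qquad g/S\to g(f)<\infty .
\]
In the generic case, $g(f)>0$.
\end{lemma}

\begin{proof}
Suppose first that $f-1$ has only real zeros $\zeta$. Since $|f(z)|\le e^{|z|}$, Hadamard's factorization gives
\[
\Big(\frac{f'}{f-1}\Big)'=-\sum_\zeta\frac1{(z-\zeta)^2}<0
\]
at all other real points. So $f''(b)>0$ at every real critical point $b$ with $f(b)<1$.

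Let $z_1\le z_2\le z_3$ be the three smallest zeros of $f$, counted with multiplicity, and let $b$ maximize $f$ on $[z_2,z_3]$. Then $f'(b)=0$ and $f''(b)\le0$, also when $z_2=z_3$. As $|f|\le1$ on $[0,\infty)$, we get $f(b)=1$. By \eqref{e:f}, this forces $\beta=0$ and $a_k\sqrt b=\pi m_k$ with integers $m_k$. The number of zeros of $f$ in $(0,b)$ is $\sum m_k=2$, so the sequence is resonant.

Thus $f=1$ has a nonreal root in the generic case. In the resonant case it has positive roots. The root $0$ is simple, and $|f|>1$ at all other points with $x\le0$.

Fix $X>0$. For $0\le x\le X\le|y|$, inequality \eqref{e:fac} gives
\[
|F(z/S)|\ge(t_1/S)\,|y|\,16^{-X}.
\]
Since $t_1/S$ has a positive limit, the roots of $F(z/S)=1$ and of $f=1$ with $x\le X$ lie in a fixed compact set. Hurwitz's theorem applies to them. The other roots have $G(z)\le1/X$. It remains to use $G(z/S)=SG(z)$ and let $X\to\infty$.
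\end{proof}

In the resonant case $g(f)=0$, and a finer analysis is required.

\begin{lemma}\label{l:res}
Along a resonant sequence with $E>0$, we have $g\sim2E/\pi^2$.
\end{lemma}

\begin{proof}
Let $p=1$ if $a_1=\sqrt2$, and $p=2$ otherwise. For large $N$ we have $E=E_p$, and hence $T_p\le2E$. If $p=2$, then also $d^2\le3E$. Put $R=\prod_{k>p}F_{n_k}$. The equation $F=1$ becomes $\cos\ell\theta=W(\theta)$, where
\begin{align*}
\ell&=n_1+\tfrac12,& W&=\frac{\cos(\theta/2)}{R}&&(p=1),\\
\ell&=n_1+n_2+1,& W&=\frac{2\cos^2(\theta/2)}{R}-\cos d\theta&&(p=2).
\end{align*}
In both cases $\ell^2\asymp S$, and
\begin{equation}\label{e:W}
W=1+E\theta^2+O(E^2|\theta|^4)\quad\text{as }E|\theta|^2\to0 .
\end{equation}

\emph{Eigenvalues of size $O(1/S)$.} Take nonzero eigenvalues with $S\la$ bounded. Along a subsequence, $S\la$ tends to a nonzero root of $f=1$. So we may write $\ell\theta=2\pi m+\delta$ with an integer $m\ge1$ and $\delta\to0$. By \eqref{e:W}, $\delta^2\sim-2E\theta^2$. Writing $\theta=u+jv$, we obtain $|v|\sim\sqrt{2E}\,u/\ell=o(u)$. Then $x\sim u^2$ and $|y|\sim2u|v|$, whence
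\begin{equation}\label{e:Gm}
G(\la)\sim\frac{4v^2}{u^4}\sim\frac{2E}{\pi^2m^2}.
\end{equation}
By Hurwitz's theorem, the value $m=1$ occurs. Thus $\liminf g/E\ge2/\pi^2>1/5$.

\emph{The maximizing eigenvalue.} Let $G(\la)=g$ and $y>0$. By \eqref{e:Gm}, it suffices to show that $S\la$ is bounded. Choose $\theta=u+jv$ with $0<u<\pi$ and $v>0$. Since $|\la|\le4$, the parameter $\theta$ is bounded and $|\la|\asymp|\theta|^2$.

For large $N$, the number $\sigma=y/|\la|$ satisfies $\sigma^2=gx\ge Ex/5$. So \eqref{e:fac} gives
\[
|R(\la)|\ge(\sigma/e)^{20\sigma^2}\ge e^{-20}.
\]
Hence $\prod_{k\le p}F_{n_k}(\la)$ is bounded. As $|\cos w|\ge\sinh|\im w|$ and $n_p\asymp\ell$, this implies $\ell v=O(1)$. From $y=2\sin u\sinh v$ we get
\[
\sigma=O(v/|\theta|)=O(1/|\ell\theta|).
\]
Suppose that $|\ell\theta|\to\infty$ along a subsequence. Then $\sigma\to0$, so $x\asymp|\theta|^2$ and $E|\theta|^2=O(\sigma^2)\to0$. Now \eqref{e:W} applies and yields
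\begin{align*}
\tfrac12(\ell v)^2&\le\cosh\ell v-\cos\ell u=|\cos\ell\theta-1|\\
&=O(\sigma^2)=O(v^2/|\theta|^2).
\end{align*}
This gives $\ell\theta=O(1)$, a contradiction.
\end{proof}

\begin{theorem}\label{th:all}
Uniformly over all ring digraphs,
\[
\alpha\asymp\frac Q{S^3}.
\]
If $E\le0$, then $g=0$. Uniformly over all ring digraphs with $E>0$,
\[
g\asymp\frac{ES^2}{Q}.
\]
\end{theorem}

\begin{proof}
The case $E\le0$ is Lemma~\ref{l:AC}. Otherwise all the quantities involved are positive, and there are finitely many ring digraphs of each size. If an estimate failed, the corresponding ratio would therefore tend to $0$ or $\infty$ along a convergent sequence. For a diffuse sequence, $E/S\to1$ and Lemma~\ref{l:dif} excludes this. If $a_1>0$, then $t_1^2/S^2\le Q/S^2\le1$ stays away from zero, and Lemmas~\ref{l:gen} and~\ref{l:res} exclude it.
\end{proof}

\begin{corollary}\label{c:fam}
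For a family of ring digraphs, some fixed $r,\gamma>0$ give consensus in \eqref{e:sys} on all its members if and only if $E$ is bounded above on the family.
\end{corollary}

\begin{proof}
Necessity follows from $Q\le S^2$. If $E$ is bounded above, every convergent sequence in the family is resonant, so $g$ is bounded by Lemmas~\ref{l:AC} and~\ref{l:res}.
\end{proof}

The condition says that all but boundedly many agents lie in one block, or in two blocks whose sizes differ by a bounded amount. Periodic families are at the other extreme. They are diffuse, so Lemma~\ref{l:dif} gives the following.

\begin{corollary}\label{c:per}
Let a macro-vertex be fixed, and let $S_0$ and $Q_0$ be the sums $S$ and $Q$ over its blocks. Its $m$-fold round replication satisfies
\[
g\sim\frac1\alpha\sim\frac{m^2S_0^3}{2\pi^2Q_0}\qquad(m\to\infty).
\]
\end{corollary}

\subsection{A Region Containing a Slow Eigenvalue}

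To obtain sharp constants, we compare every limit function with a single cosine. We use the classical representation of real entire functions by conformal maps onto combs \cite{EY}, and prove the part of it that we need.

Let $\FF$ be the class of nonconstant functions
\[
f(z)=e^{-\beta z}\prod(1-p_iz),\qquad\beta,p_i\ge0,\quad\sum p_i<\infty,
\]
such that $|f|\le1$ on $[0,\infty)$. For $z\in\HH$, put
\[
\Lambda_f(z)=-\beta z+\sum\log(1-p_iz),
\]
with principal logarithms. Then $\im\Lambda_f<0$ on $\HH$. Extend $\Lambda_f$ continuously to the real points where $f\ne0$. Let $\UU$ be the open lower half-plane with the rays $\{\re\zeta\le0,\ \im\zeta=-m\pi\}$, $m=1,2,\dots$, removed.

\begin{lemma}\label{l:comb}
Let $f\in\FF$. Then $\Lambda_f$ is injective on $\HH$, and $\Lambda_f(\HH)\supset\UU$. Every sequence in $\HH$ on which $\Lambda_f$ converges is bounded and stays away from the zeros of $f$. Moreover, $\Lambda_f(z)=-2\pi j$ for some nonzero $z\in\overline\HH$.
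\end{lemma}

\begin{proof}
Either $\Lambda_f$ is linear, or $\im\Lambda_f'<0$ on the convex set $\HH$. Both imply injectivity.

Near a zero of $f$, we have $\re\Lambda_f\to-\infty$. We claim that $|\Lambda_f(z)|\to\infty$ as $z\to\infty$. If only finitely many $p_i$ are nonzero, then $\beta>0$ and $\Lambda_f=-\beta z+O(\log|z|)$. Otherwise, $|f(z)|\ge|z|\max p_i$ for $x\le0$. For $x\ge0$, each nonzero term of the series has imaginary part at most $-\pi/2+o(1)$, so $\im\Lambda_f\to-\infty$. This proves the claim.

On $(-\infty,0]$ the function $\Lambda_f$ is real. On $(0,\infty)$ it has $\re\Lambda_f\le0$ and $\im\Lambda_f\in\pi\mathbb Z$. So no boundary value lies in $\UU$, and $\Lambda_f(\HH)\cap\UU$ is both open and closed in the connected set $\UU$. It is nonempty because $\Lambda_f(-1)>0$. The last assertion follows by approaching $-2\pi j$ from within $\UU$.
\end{proof}

Write $\Lambda_0$ for the function associated with $\cos\sqrt z$. For $w$ in the open first quadrant,
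\begin{equation}\label{e:L0}
\Lambda_0(w^2)=-jw+\log\frac{1+e^{2jw}}2 .
\end{equation}
Since $\cos w\notin[-1,1]$ for nonreal $w$, we have $\Lambda_0(\HH)=\UU$.

Let $\Sigma=\{x>0,\ 0<y<2\pi\}$. The cosine maps the half-strip $\{0<\re w<2\pi,\ \im w>0\}$ bijectively onto $\mathbb C\setminus[-1,\infty)$. For $z\in\Sigma$, let $w(z)$ be the solution of $\cos w=e^z$ in this half-strip. There $\im\Lambda_0(w^2)$ avoids $2\pi\mathbb Z$ and takes the value $-\pi$. Hence $\Lambda_0(w(z)^2)=z-2\pi j$. Define
\[
\DD=\{z\in\Sigma:\ 2\arg w(z)\le\arg z\}.
\]

\begin{theorem}\label{th:lobe}
If $\Pi\in\FF$ has at least one zero, then the equation $e^{-z}\Pi(z)=1$ has a root in $\DD$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:comb} to $f=e^{-z}\Pi$. It gives a nonzero $z\in\overline\HH$ with $\Lambda_\Pi(z)=z-2\pi j$. We have $|f|<1$ on $(0,\infty)$, and $|f|>1$ at the nonzero points with $x\le0$. Thus $x,y>0$. Since $\im\Lambda_\Pi<0$, it follows that $z\in\Sigma$.

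By Lemma~\ref{l:comb}, $\omega=\Lambda_\Pi^{-1}\circ\Lambda_0$ is a holomorphic map of $\HH$ into itself, and $z=\omega(w(z)^2)$. Consider the bounded harmonic function
\[
h(\eta)=\arg\omega(\eta)-\arg\eta,\qquad\eta\in\HH .
\]
Its lower limits on the positive half-axis are nonnegative. If $\eta$ tends to a negative number, then $\Lambda_0(\eta)$ tends to a positive one. The function $\Lambda_\Pi$ takes positive values only on the negative half-axis. By Lemma~\ref{l:comb}, all limit points of $\omega(\eta)$ therefore lie on that half-axis, and $h(\eta)\to0$.

For bounded harmonic functions, the maximum principle allows the two exceptional boundary points $0$ and $\infty$. Hence $h\ge0$. Taking $\eta=w(z)^2$ gives $z\in\DD$.
\end{proof}

\begin{lemma}\label{l:geo}
1. $G(z)\ge2/\pi^2$ for all $z\in\DD$.

2. The maximum $\kappa_*=\max_\DD\re z$ is attained at a point $z_*$ for which $\tau_*=w(z_*)/\sqrt{z_*}$ is real and positive.

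3. The function $f_*(z)=e^{-z}\cos(\tau_*\sqrt z)$ has $\alpha(f_*)=\kappa_*$.
\end{lemma}

\begin{proof}
We use $\sinh B\le|\cos(A+jB)|\le\cosh B$ for $B>0$.

1. Let $w(z)=A+jB$ and $\rho=\tan(\frac12\arg z)\in(0,1)$. The claim is equivalent to
\begin{equation}\label{e:rho}
x\le2\pi^2\rho^2/(1+\rho^2)^2 .
\end{equation}
If $\rho\ge0.6$, then $x=y(1-\rho^2)/(2\rho)<3.4$, while the right side exceeds $3.8$.

Let $\rho\le0.6$. The partial fraction expansion of $\sinh^{-2}s$ gives $\sinh^{-2}s\ge s^{-2}-1/3$, that is, $\tanh s\le s/\sqrt{1+2s^2/3}$ for $s>0$. Integrating and using $B\le\rho A<2\pi\rho$, we obtain
\[
x\le\log\cosh2\pi\rho\le\frac{4\pi^2\rho^2}{1+\sqrt{1+8\pi^2\rho^2/3}} .
\]
The denominator is concave in $\rho^2$, whereas $2(1+\rho^2)^2$ is convex. They agree at $\rho=0$. At $\rho=0.6$, the former exceeds $4.2$ and the latter is below $3.7$. This proves \eqref{e:rho}.

2. We have $w(1+j\pi)=\pi+j\operatorname{arccosh}e$, whose argument is below $\pi/6$. Hence $1+j\pi\in\DD$.

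On $\DD$ we have $x<B<A<2\pi$. So on $\DD\cap\{x\ge1\}$, the angle $\arg z\ge2\arctan(B/A)$ stays away from $0$. Also $y$ stays away from $2\pi$, since $y\to2\pi$ would force $A\to0$. This set is therefore compact, and the maximum $\kappa_*\ge1$ is attained. At a maximizer the inequality defining $\DD$ is an equality, for otherwise the point could be moved to the right. Thus $\tau_*>0$.

3. Write $z_*=\kappa_*+jy_*$ and $w(z_*)=A_*+jB_*$. Then $\Lambda_{f_*}(z_*)=-2\pi j$, so \eqref{e:L0} gives $y_*+A_*<5\pi/2$. The equation $f_*=1$ has no nonzero real roots. Suppose it has a root $z\in\HH$ with $x<\kappa_*$, and now put $A+jB=\tau_*\sqrt z$. By injectivity, $\Lambda_{f_*}(z)=-2\pi jm$ with $m\ge2$. So \eqref{e:L0} gives $y+A>7\pi/2$.

On the other hand, $\sinh B\le e^x<e^{\kappa_*}\le\cosh B_*$, and $B_*>1.5$ because $\kappa_*\ge1$. By the convexity of $\sinh$,
\[
B<B_*+1-\tanh B_*<1.1B_* .
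\]
From $A^2=\tau_*^2x+B^2$ and $y=2AB/\tau_*^2$, we get $A<1.1A_*$ and $y<1.21y_*$. Hence $y+A<1.21\cdot5\pi/2<7\pi/2$, a contradiction.
\end{proof}

Numerically, $z_*\approx1.48+2.3j$ and $\tau_*\approx2.8$. These values are not used in the proofs.

\section{Optimal Rings}\label{s:opt}

\subsection{The Fastest Consensus}

Weighted rings include both the ring digraphs and the two-cycle rings of \cite[Section~III-D]{PCSI}. For the latter, $\alpha=(1+c)(1-\cos\frac{2\pi}N)\le4\pi^2/N^2$. We first extend $F$ to all weighted rings.

\begin{lemma}\label{l:w}
The eigenvalues of a weighted ring are the roots of $F=1$, where $F=\prod_{i=1}^N(1-t_i\la)$ with $t_i>0$, $\prod t_i\ge1/2$, and $S=\sum t_i\ge N$. For $\la=2-2\cos\theta$ with $0<\theta\le1$,
\begin{equation}\label{e:w}
|F(\la)|\le e^{N\la\theta}\big(e^{-N\la}+2S\la\theta\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta(\la)=\det(\LL-\la I)+1+\prod c_i$ and $F=\Delta/\Delta(0)$. In the expansion of the determinant, the two Hamiltonian cycles contribute $-1-\prod c_i$. The other terms depend only on the diagonal and on the products $c_i$ of opposite entries.

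Replace both entries of the $i$th opposite pair by $-\sqrt{c_i}$, and multiply the entries of one pair by $j$ and $-j$. The resulting matrix $\widetilde\LL$ is Hermitian, and its two cycle terms cancel. Thus $\Delta=\det(\widetilde\LL-\la I)$ has only real zeros.

The polynomial $\Delta$ is affine in each $c_i$. So $F$ is a convex combination of the polynomials $F$ of ring digraphs and the polynomial $\cos N\theta$ of the undirected cycle. All of these are positive for $\la\le0$, whence $t_i>0$. Also $\prod t_i=1/\Delta(0)\ge1/2$. The number $S=-F'(0)$ is the same convex combination of the corresponding values, which are at least $N$. Since the right side of \eqref{e:w} is affine in $S$, it suffices to check \eqref{e:w} for ring digraphs and for $\cos N\theta$.

Call a block of size $n$ short if $(n+\frac12)\theta\le\pi/2$. Then $\la$ does not exceed the first zero of $F_n$, so $0\le F_n(\la)\le e^{-n\la}$. Any other block has $n\ge1/\theta$ and $|F_n(\la)|\le1/\cos(\theta/2)\le e^\la$. There are at most $N\theta$ such blocks, and they contain $N'\le2S\theta$ nodes. Hence
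\[
|F(\la)|\le e^{N\la\theta}e^{-(N-N')\la}\le e^{N\la\theta}(e^{-N\la}+N'\la).
\]
For $\cos N\theta$ we have $S=N^2/2$. If $N\theta\le1$, then $0\le\cos N\theta\le e^{-S\la}\le e^{-N\la}$. Otherwise, the right side of \eqref{e:w} is at least $e^{-N\la}+N\la\ge1$.
\end{proof}

\begin{theorem}\label{th:rate}
As $N\to\infty$, the largest rate of a weighted ring on $N$ nodes is
\[
\frac{\kappa_*+o(1)}N .
\]
The contiguous ring digraphs with $M\sim\tau_*\sqrt N$ have $N\alpha\to\kappa_*$. Ring digraphs with $M=o(\sqrt N)$ have $N\alpha\to0$.
\end{theorem}

\begin{proof}
For the contiguous placement, $S/N\to1+\tau_*^2/2$ and $F(z/N)\to f_*(z)$. So $N\alpha\to\kappa_*$ by Lemmas~\ref{l:gen} and~\ref{l:geo}. If $M=o(\sqrt N)$, the sequence is diffuse and Lemma~\ref{l:dif} applies.

For the upper bound, take any sequence of weighted rings with $N\to\infty$. Pass to a subsequence on which $N/S\to\nu\in[0,1]$ and part~1 of Lemma~\ref{l:lim} applies, with limit $f$. By \eqref{e:w},
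\[
|f(x)|\le e^{-\nu x}\qquad(x\ge0).
\]
Since $f'(0)=-1$, we have $f\in\FF$. By Hurwitz's theorem, every nonzero root $z$ of $f=1$ gives
\begin{equation}\label{e:hur}
\limsup N\alpha\le\nu\re z .
\end{equation}
Such a root exists by Lemma~\ref{l:comb}, which settles the case $\nu=0$. If $f$ has no zeros, then $f=e^{-z}$ and we take $z=2\pi j$.

In the remaining case, $S=O(N)$. For fixed $J$, the inequality of arithmetic and geometric means gives
\[
\sum_{i>J}t_i\ge(N-J)(2S^J)^{-1/(N-J)}\sim N .
\]
Hence $\beta\ge\nu$. So $\Pi(z)=e^zf(z/\nu)$ belongs to $\FF$ and has a zero. By Theorem~\ref{th:lobe}, $f=1$ has a root $z$ with $\nu z\in\DD$. Now \eqref{e:hur} gives $\limsup N\alpha\le\kappa_*$.
\end{proof}

\subsection{The Least Gain for Second-Order Agents}

Let $g_{\min}(N,M)$ be the least critical gain of a ring digraph with $N$ nodes and $M$ reverse arcs. For $\tau>0$, put
\[
\Psi(\tau)=\inf g\Big(e^{-z}\prod_k\cos(\tau_k\sqrt z)\Big),
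\]
where the infimum is over $\tau_1\ge\tau_2\ge\dots\ge0$ with $0<\sum\tau_k\le\tau$.

\begin{theorem}\label{th:gain}
Let $K=N-M\ge4$ and $N\to\infty$.

1. If $M/\sqrt N\to0$, then
\[
g_{\min}\sim\frac{3N^3}{\pi^2(6N+M^4)}.
\]

2. If $M/\sqrt N\to\tau\in(0,\infty)$, then $g_{\min}/N\to\Psi(\tau)$, and $2/\pi^2\le\Psi(\tau)<\infty$.

3. If $M/\sqrt N\to\infty$, then
\[
g_{\min}\sim\frac{8K-9}{4\pi^2}.
\]

In cases 1 and 3, the contiguous placement is asymptotically optimal. Uniformly over $0\le M\le N-4$,
\begin{equation}\label{e:unif}
g_{\min}\asymp K+\frac{N^3}{N+M^4}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that every sequence of ring digraphs with $K\ge4$ and $N\to\infty$ satisfies
\begin{equation}\label{e:low}
g\ge(1-o(1))\frac{8K-9}{4\pi^2}.
\end{equation}
We may assume that the sequence is convergent.

If it is resonant, use Lemma~\ref{l:res} together with $E_1\ge K-9/8$ and $E_2\ge2K-9/2\ge K-9/8$. If it is diffuse, then $g/N\to\infty$ by Lemma~\ref{l:dif}. The same holds if it is generic with $\beta=0$, because then $N/S\to0$ and $g(f)>0$.

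Let the sequence be generic with $\beta>0$. Theorem~\ref{th:lobe} applies to $\Pi(z)=e^zf(z/\beta)$, so $f=1$ has a root $z$ with $\beta z\in\DD$. By Lemma~\ref{l:geo}, $g(f)\ge G(z)\ge2\beta/\pi^2$. Since $\limsup N/S\le\beta$, Lemma~\ref{l:gen} gives $\liminf g/N\ge2/\pi^2$. This proves \eqref{e:low}.

\emph{Case 1.} Every placement has $N\le S\le N+M(M+1)/2$ and $n_1\le M+1$. So every sequence of placements is diffuse, and $g\sim N^3/(2\pi^2Q)$. The summand of $Q$ is convex in $n_k$. Hence $Q$ is largest for the contiguous placement, where $Q\sim N+M^4/6$.

\emph{Case 2.} Given a sequence of placements, pass to a subsequence with $n_k/\sqrt N\to\tau_k$. Then $\sum\tau_k\le\tau$. We have $S-N=\sum\binom{n_k}2$ and $\binom{n_k}2\le M^2/k^2$. Dominated convergence gives $S/N\to1+\frac12\sum\tau_k^2$, so
\[
F(z/N)\to e^{-z}\prod\cos(\tau_k\sqrt z).
\]
If $\tau_1=0$, then $g/N\to\infty$. Otherwise, by Lemma~\ref{l:gen}, $g/N$ tends to the finite value of $g(\cdot)$ at this function.

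Conversely, every admissible $(\tau_k)$ arises in this way. Take a block of size $1+\lfloor\tau_kM/\tau\rfloor$ for each $k$ with $\tau_kM\ge\tau$. Spend the remaining reverse arcs on blocks of size two, and complete the ring with blocks of size one. Thus $g_{\min}/N\to\Psi(\tau)<\infty$. The lower bound on $\Psi$ follows from \eqref{e:low}.

\emph{Case 3.} The contiguous placement has $S\sim M^2/2$. It is therefore resonant, with $E=K-9/8$ for large $N$. By Lemma~\ref{l:res}, it attains \eqref{e:low}.

Finally, the second term of \eqref{e:unif} dominates in case~1. Both terms have order $N$ in case~2, and the second is $O(K)$ in case~3. Every sequence with $N\to\infty$ has a subsequence of one of these kinds, and $g_{\min}>0$ by Lemma~\ref{l:AC}. This proves \eqref{e:unif}.
\end{proof}

Thus the first $N^{1/4}$ reverse arcs do not change the order $N^2$ of the gain. About $\sqrt N$ of them reduce it to order $N$. Beyond that point, the order is the number of remaining one-way links.

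\begin{example}
Let $M=N/2$. The alternating placement is the one whose spectrum lies on the Cassini ovals \cite{PC,PCSI}. It has $S_0=3$ and $Q_0=7$, so $g\sim27N^2/(56\pi^2)$ by Corollary~\ref{c:per}. This is $27/28$ of the value for the classical pursuit. The same number of arcs placed contiguously gives $g\sim N/\pi^2$, which is asymptotically optimal.
\end{example}

\begin{example}
Take $r=0.15$ and $\gamma=4$, so that $r\gamma^2=2.4$. The classical pursuit then reaches consensus only for $N\le7$ \cite[Remark~6]{PCSI}. We have
\[
\frac{8\cdot12-9}{4\pi^2}<2.4<\frac{8\cdot13-9}{4\pi^2}.
\]
By Theorem~\ref{th:gain}, the contiguous ring with $12$ one-way links reaches consensus for all sufficiently large $N$, although its spectrum is not real. By \eqref{e:low}, for all sufficiently large $N$ no ring digraph with $13$ or more one-way links does so.
\end{example}

\section{Conclusions}

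Replicating a fixed macro-vertex changes the rate and the critical gain of cyclic pursuit only by constant factors. Concentrating the reverse arcs changes their orders. We have:
\begin{itemize}
\item estimated both quantities, up to absolute constant factors, for every ring digraph;
\item found the asymptotically largest rate $\kappa_*/N$ for unit forward weights and reverse weights in $[0,1]$;
\item found the asymptotics of the least critical gain of ring digraphs with $M\le N-4$ reverse arcs.
\end{itemize}

The constants in Theorem~\ref{th:all} come from a compactness argument and are not explicit. We have not shown that a single block attains the infimum $\Psi(\tau)$, and the gain bounds cover unweighted rings only. These points are natural subjects for further work.

\end{document}
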